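# Oracle Lower Bounds for Conditionally Risk-Averse Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reductions from contextual bandits to regression explore by randomizing, and to a risk-averse decision maker a random action is itself a risk. We determine what this costs. For expectiles, the rate of Farsang, Mineiro and Zhang is optimal, up to a logarithm, unless the reduction makes exponentially many oracle calls. For every other law-invariant coherent risk measure, such reductions suffer regret at least $T^{2/3}$, even with an oracle for the whole loss distribution. We give matching algorithms: the exponent is $2/3$ for CVaR and $3/4$ for mean-semideviation. The obstruction is the number of calls, since exponentially many restore $\sqrt T$ regret on the same instances.

## 1 Introduction

Reduction to online regression is a standard way to build contextual bandits (Foster and Rakhlin, 2020). Farsang, Mineiro and Zhang (2022), henceforth FMZ, extended it to risk-averse decisions. With $K$ actions, $T$ rounds, expectile level $\theta$ and an oracle of regret $R$, they bound the regret by $O(\theta^{-1}\sqrt{KTR})$. Their regret averages the risks of the individual actions. They also propose a second criterion, the risk of the complete conditional loss distribution including the draw of the action, and argue that the first criterion bounds it.

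The second criterion is the risk that a customer faces. It is not bounded by the first, and it penalizes the randomization on which reductions rely. This paper shows that a reduction can avoid the penalty only with exponentially many oracle calls.

| Risk measure | Optimal regret with at most $e^{cR/\log T}$ calls | Attainable with $e^{\tilde O(R)}$ calls |
|---|---|---|
| Expectile | $\theta^{-1}\sqrt{KTR}$ | $\sqrt{KTR/\theta}$ |
| $\mathsf{CVaR}_\alpha$ | $(KR)^{1/3}(T/\alpha)^{2/3}$ | $\sqrt{KTR/\alpha}$ |
| Mean-semideviation | $(KR)^{1/4}T^{3/4}$ | $\sqrt{KTR}$ |

Rates omit logarithms and are capped at $T$. The last column has side conditions, which our hard instances satisfy.

The contributions are as follows.

- We prove lower bounds against reductions that may restart the oracle and feed it arbitrary fabricated data (Section 3). They also show that SquareCB has no oracle-efficient derandomization, even in the risk-neutral case.
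- We match these bounds for expectiles and for every other law-invariant coherent risk measure that admits $\sqrt T$ regret at all (Section 4.1).
- We show that the exponential threshold on the number of calls is correct up to logarithms in the exponent (Section 4.2).

## 2 Problem Setting

In brief, we use the model of FMZ with their second criterion, and we count oracle calls.

**Contextual Bandits.** There are $K\ge2$ actions and $T\ge2$ rounds. In round $t$ the adversary chooses a context $x_t$ and loss laws $P_{t,a}$ on $[0,1]$, as functions of the past contexts, actions and losses. The learner sees $x_t$, plays $a_t$ and observes $y_t\sim P_{t,a_t}$. Let $p_t$ be the conditional law of $a_t$ given that past and $x_t$. Private randomness counts towards $p_t$ whenever it was drawn.

**Risk Measures.** Throughout, $\rho$ is a law-invariant coherent risk measure for bounded losses on an atomless space. By Kusuoka (2001) and Jouini et al. (2006), $\rho=\sup_{g\in\mathcal G}\rho_g$, where
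$$\rho_g(Y)=\int_0^\infty g(\Pr(Y>z))\,dz-\int_{-\infty}^0\big(1-g(\Pr(Y>z))\big)\,dz \tag{1}$$
and each $g$ is concave and nondecreasing on $[0,1]$, with $g(0)=0$ and $g(1)=1$.

The *expectile* at level $\theta\in(0,\frac12]$, written $\mathsf{EVaR}_\theta$ by FMZ, is the root $v$ of $(1-\theta)\mathbb E(Y-v)_+=\theta\,\mathbb E(v-Y)_+$. The measure $\mathsf{CVaR}_\alpha$ is $\rho_g$ with $g(u)=\min(1,u/\alpha)$.

**Risk Profile.** Define $\psi(u)\doteq\rho(\mathrm{Ber}(u))=\sup_g g(u)$. Call $\rho$ *$L$-regular* if $\psi(u)\le\sqrt{Lu}$ for all $u$. Expectiles are $1/\theta$-regular and $\mathsf{CVaR}_\alpha$ is $1/\alpha$-regular. For continuous $\psi$, put
$$\Gamma(z)\doteq\psi(u_z),\qquad\text{where } u_z\,\psi(u_z)^2=\min(z,1).$$
Then $\Gamma(z)\ge\min(1,z^{1/3})$ and $\Gamma(cz)\ge\sqrt c\,\Gamma(z)$ for $c\le1$.

**Two Regrets.** The criteria of FMZ are
$$\mathbf{Reg}_{\mathsf{CB}}\doteq\mathbb E\sum_t\Big[\sum_a p_t(a)\rho(P_{t,a})-\min_a\rho(P_{t,a})\Big],$$
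$$\mathbf{Reg}_{\mathsf{Mix}}\doteq\mathbb E\sum_t\Big[\rho\Big(\sum_a p_t(a)P_{t,a}\Big)-\min_a\rho(P_{t,a})\Big].$$
Their paragraph "Conditional risk alternative" infers $\mathbf{Reg}_{\mathsf{Mix}}\le\mathbf{Reg}_{\mathsf{CB}}$ from coherence. However, coherence gives convexity in the random variable, which differs from convexity in its law. A fair coin between the sure losses $0$ and $1$ has average risk $\frac12$ and expectile $1-\theta$.

**Regression Oracles.** We consider two kinds.

- An *expectile oracle* predicts $v\in[0,1]$ under the loss $\ell(v,y)=(1-\theta)(y-v)_+^2+\theta(v-y)_+^2$. The *target* of a law is its expectile.
- A *distribution oracle* predicts a density $v$, relative to a fixed measure, under the loss $\ell(v,y)=-\log v(y)$. The target of a law is the law itself.

Realizability means that some $f^*$ in a class $\mathcal F$ has $f^*(x_t,a)$ equal to the target of $P_{t,a}$ for all $t$ and $a$. The oracle is a deterministic forecaster with a horizon $H\ge T$. On every sequence of at most $H$ examples, and for every $f\in\mathcal F$, it guarantees
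$$\sum_s\big[\ell(\hat f_s(x_s,a_s),y_s)-\ell(f(x_s,a_s),y_s)\big]\le R. \tag{2}$$
Here $R\ge1$ and $\infty-\infty=0$. FMZ take $H=T$.

**Reductions.** A reduction accesses $\mathcal F$ only through *calls*. A call submits any sequence of fewer than $H$ examples, together with a context, and returns the oracle's next predictions for all actions. Other computation is free. An *instance* consists of a class, an oracle satisfying (2), and a realizable adversary. Put
$$\Lambda\doteq\frac{R}{28000\log H},$$
and call a reduction *frugal* if it never makes more than $e^\Lambda$ calls.

## 3 Lower Bounds

In this section we assume $\Lambda\ge C\log H$, so one call per round is frugal. The constants $C$ and $c$ are absolute, except in Theorem 3.3, where they depend on $\rho$.

### 3.1 Expectiles

**Theorem 3.1.** *For every $\theta\in(0,\frac12]$, every frugal reduction to an expectile oracle has an instance on which*
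$$\mathbf{Reg}_{\mathsf{Mix}}\ge c\min\big\{T,\ \theta^{-1}\sqrt{KT\Lambda}\big\}.$$

**Proof.** See Appendix A.1.

For $\mathbf{Reg}_{\mathsf{CB}}$ the factor $1/\theta$ is loose: the appendix of FMZ already gives $O(\sqrt{KTR/\theta})$ when $R\ge1/\theta$. For $\mathbf{Reg}_{\mathsf{Mix}}$ it is necessary. The same construction has a risk-neutral consequence.

**Corollary 3.2.** *For $\theta=\frac12$, that is, for the mean and squared loss, every deterministic frugal reduction has an instance on which $\mathbf{Reg}_{\mathsf{CB}}\ge T/512$.*

**Proof.** See Appendix A.1.

### 3.2 Other Risk Measures

FMZ choose expectiles because they are elicitable. A distribution oracle removes the need for elicitability, but expectiles remain the only choice with $\sqrt T$ regret.

**Theorem 3.3.** *Suppose $\psi$ is continuous and $\rho$ is not an expectile. Every frugal reduction to a distribution oracle has an instance on which $\mathbf{Reg}_{\mathsf{Mix}}\ge c\,T\,\Gamma(K\Lambda/T)$.*

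**Proof.** See Appendix A.2.

For example, the mean-semideviation $\mathbb EY+\|(Y-\mathbb EY)_+\|_r$ with $r\in(1,2]$ has $\psi(u)=u+(1-u)u^{1/r}$. It is $4$-regular, and the exponent of $T$ is $(r+1)/(r+2)$. The table shows $r=2$. For CVaR we also obtain the dependence on the level.

**Theorem 3.4.** *For $\mathsf{CVaR}_\alpha$ with $\alpha\le\frac12$, every frugal reduction to a distribution oracle has an instance on which $\mathbf{Reg}_{\mathsf{Mix}}\ge c\min\{T,(K\Lambda)^{1/3}(T/\alpha)^{2/3}\}$.*

**Proof.** See Appendix A.3.

*Remark 3.1.* Without regularity, no algorithm has $O(\sqrt T)$ regret. Take two actions with laws $\delta_0$ and $\mathrm{Ber}(u)$ in unknown order, where $u=1/(2T)$. In either order, a history of zero losses has at least half the probability it would have if all losses were zero. At such a history the two regrets sum to $\psi(up)+\psi(u(1-p))\ge\psi(u)$, where $p=p_t(1)$. One order therefore gives regret at least $T\psi(1/(2T))/4$. This is linear in $T$ when $\psi$ is discontinuous.

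### 3.3 The Hard Instance

There is one safe action and $K-1$ slightly worse ones. A reduction that often gives the worse actions weight above a threshold $\bar p$ pays for its randomization. Against any other reduction, we perturb its least likely action by a random sign.

The difficulty is that (2) must hold on fabricated data. Repeating a guessed label at one context forces the oracle to react, and an oracle that reacted only at perturbed actions would reveal them. We construct an oracle that knows neither the positions nor the signs of the perturbations, yet satisfies (2) on any fixed query with overwhelming probability.

A *gadget* consists of finitely supported laws $P$, $\tilde Q$ and $(Q_w)_{w\in[-1,1]}$, with $Q_w$ affine in $w$. Its parameters are $\Delta,\bar p,\kappa>0$, $\eta\in(0,1]$ and $b\ge1$. Writing $m=\rho(P)$ and $w_-=\max(-w,0)$, we require the following for all $p\in[0,1]$ and all $w$.

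- **(G1)** $\rho((1-p)P+p\tilde Q)\ge m+\eta\Delta\,\mathbf 1\{p\ge\bar p\}$.
- **(G2)** $\rho((1-p)P+pQ_w)\ge m-b\Delta p\,w_-$, and $\rho(Q_{-1})\le m-\Delta$.
- **(G3)** $\mathrm{KL}(Q_{\pm1}\|Q_0)\le\kappa$.
- **(G4)** Let $v_w$ be the target of $Q_w$. The target of $\tilde Q$ is $v_0$. For some $\epsilon\in(0,\frac14]$, we have $v_w=v_0+\epsilon w$ for an expectile oracle, or $v_w=(1+\epsilon w\chi)v_0$ with $\chi$ taking values in $\{0,\pm1\}$ for a distribution oracle.

**Lemma 3.5.** *Suppose $b\bar p\le\frac12$, $\Lambda\ge\max(64b,\log H)$ and $T\bar p\kappa\le K\Lambda/(128b)$. Then every frugal reduction has an instance on which $\mathbf{Reg}_{\mathsf{Mix}}\ge\eta\Delta T/32$.*

**Proof.** See Appendix B.

*Remark 3.2.* The bounds persist if $\mathcal F$ is presented as a list of $\lceil e^R\rceil$ functions and a call may also evaluate any one entry. See the end of Appendix B.

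## 4 Algorithms

### 4.1 One Call per Round

Run the oracle on the observed data. Let $\hat r_a$ be the risk it predicts for action $a$, and let $\hat a$ minimize $\hat r$. SquareCB plays each $a\ne\hat a$ with probability $1/(K+\gamma(\hat r_a-\hat r_{\hat a}))$, and plays $\hat a$ otherwise.

**Theorem 4.1.** *For expectiles, SquareCB with a suitable $\gamma$ has $\mathbf{Reg}_{\mathsf{Mix}}\le6\,\theta^{-1}\sqrt{KTR}$ under either kind of oracle.*

**Proof.** See Appendix A.4.

Thus the rate stated by FMZ does hold for their second criterion, by a different argument.

**Theorem 4.2.** *Let $\rho$ be $L$-regular. With a distribution oracle, playing uniformly with a suitable probability and playing $\hat a$ otherwise gives $\mathbf{Reg}_{\mathsf{Mix}}\le(1+\sqrt{8L})\,T\,\Gamma(KR/T)$. For $\mathsf{CVaR}_\alpha$ it gives $\mathbf{Reg}_{\mathsf{Mix}}\le4(KR)^{1/3}(T/\alpha)^{2/3}$.*

**Proof.** See Appendix A.5.

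Capped at $T$, these bounds match Theorems 3.1, 3.3 and 3.4 within a factor $O(\sqrt{\log H})$.

### 4.2 Exponentially Many Calls

**Theorem 4.3.** *Assume one of the following.*

*(a) $\rho$ is an expectile, the oracle is an expectile oracle, and $\mathcal F$ takes values in $[\frac14,\frac34]$. Set $L=1/\theta$ and $k=1$.*

*(b) $\rho$ is $L$-regular, the losses lie in a known set of $k$ points, and the oracle predicts distributions on that set.*

*Then a deterministic reduction with $(KT)^{O(kR)}$ calls has*
$$\mathbf{Reg}_{\mathsf{Mix}}=\mathbf{Reg}_{\mathsf{CB}}=O\Big(\sqrt{KTR\,(L+k\log KT)}\Big).$$

**Proof.** See Appendix A.6.

The hard instances satisfy (a), or (b) with $k$ depending only on $\rho$. The class $\mathcal F$ may be infinite, because the reduction extracts a cover of it from oracle calls alone.

## 5 Related Work

FMZ is the closest work. It builds on Foster and Rakhlin (2020) and on the characterization of elicitable coherent risk measures by Ziegel (2016). Saux and Maillard (2023) treat elicitable risks in linear bandits by optimism. These papers give no lower bound on oracle calls.

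The effect of mixing on risk is well studied. Acciaio and Svindland (2013) separate convexity in random variables from convexity in laws. Delage et al. (2019) ask when randomized decisions reduce risk. Feldman et al. (2026, Proposition 5.1) show that expectiles and the worst case are the only law-invariant coherent risk measures that are quasi-convex under mixtures. Our Lemma D.2 is a version of that fact in which one of the mixed laws is a point mass. Besbes and Rieger (2026a,b) count the sampling randomness of a data-driven decision as risk and obtain slow statistical rates. Our criterion conditions on the data, and its slow rates come from limited oracle access.

Hazan and Koren (2016) prove that optimization oracles have limited power in online learning. Krishnamurthy et al. (2018) rule out deterministic learners for semiparametric bandits, regardless of computation. Chase and Mehalel (2024) obtain deterministic apple-tasting learners by combining exponential weights with the experts of Ben-David et al. (2009). Theorem 4.3 follows that outline, and its new step is the construction of the experts from a regression oracle.

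The forecaster in Appendix C combines the multiple-rate Prod update of Gaillard et al. (2014), a grid of rates as in van Erven and Koolen (2016), and a heavily weighted baseline as in Even-Dar et al. (2008).

## 6 Conclusions and Future Work

When the action draw counts as risk, reduction to regression has a price that only exponentially many calls remove. The price is a factor $\theta^{-1/2}$ for expectiles and a power of $T$ for every other regular risk measure.

Our lower bounds concern black-box access, and they use adaptive contexts, as the model of FMZ permits. We make no claim for i.i.d. contexts. It remains open whether an explicit class with a fast oracle shows the same gap under a complexity assumption, and whether the factor $\sqrt{\log H}$ can be removed.

## A Regret Bound Proofs

We use the elementary facts of Lemma D.1 throughout, and we bound KL by $\chi^2$ when checking (G3).

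### A.1 Proof of Theorem 3.1 and Corollary 3.2

For $\Delta\le\frac1{16}$, let $m=\frac38-\Delta$, $P=\delta_m$, $\tilde Q=\delta_{3/8}$ and
$$Q_w=(1-\theta)\delta_0+\tfrac\theta2(1-16\Delta w)\delta_{1/2}+\tfrac\theta2(1+16\Delta w)\delta_1 .$$
For $v\in[0,\frac12]$, the expectile equation for $Q_w$ reads $\frac34+4\Delta w-v=v$. So $v_w=\frac38+2\Delta w$, which gives (G4).

The mixture in (G1) has risk $m+\Delta\psi(p)$, and $\psi(\theta)=\frac12$. Hence (G1) holds with $\bar p=\theta$ and $\eta=\frac12$. Since $v_w-m\ge-\Delta w_-$, Lemma D.1(iv) gives (G2) with $b=1$. Condition (G3) holds with $\kappa=256\theta\Delta^2$. Apply Lemma 3.5 with
$$\Delta=\min\Big\{\tfrac1{16},\ \tfrac1{200\theta}\sqrt{K\Lambda/T}\Big\}.$$

For a deterministic reduction, the proof of Lemma 3.5 uses (G1) only at $p\in\{0,1\}$. There it holds with $\eta=1$ and arbitrarily small $\bar p$. We may therefore take $\Delta=\frac1{16}$, which proves the corollary. ∎

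### A.2 Proof of Theorem 3.3

Take $Y$ and $s_0$ from Lemma D.2, scaled so that $|Y|\le\frac14$. For small $\pi>0$, set
$$Q_0=(1-2\pi)\,\mathrm{law}(Y+\tfrac12)+\pi\delta_0+\pi\delta_1,\qquad r=\rho(Q_0),\qquad \phi(s)=\rho((1-s)\delta_r+sQ_0)-r .$$
The measure $\rho$ is continuous in total variation by Lemma D.1(i), and it is $1$-Lipschitz in the supremum norm. So we can fix $\pi$ such that $r\in[\frac14,\frac34]$ and $\phi(s_0)>0$.

For $s\le s_0$, Lemma D.1(iv) gives $\phi(s)\ge s\phi(s_0)/s_0$. Also, (1) and $g(u)\ge u$ give
$$\phi(s)\ge(1-r)\psi(\pi s)-s\ge\tfrac\pi4\psi(s)-s .$$
Together these yield $\phi\ge c_1\psi$ on $[0,s_0]$, for some $c_1>0$ depending only on $\rho$.

Let $m=r-\Delta$, $P=\delta_m$, $\tilde Q=Q_0$, $\epsilon=8\Delta/\pi$ and $Q_w=Q_0+\epsilon w\pi(\delta_1-\delta_0)$. For small $\Delta$, (G4) holds, and (G3) holds with $\kappa=128\Delta^2/\pi$.

*(G1).* Monotonicity and Lemma D.1(iv) give $\rho((1-p)P+pQ_0)-m\ge\max\{\phi(p),p\Delta\}$. So (G1) holds with $\eta=\min(c_1,s_0)$ whenever $\psi(\bar p)\ge\Delta$.

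*(G2).* We have $\rho(Q_w)\ge r-\epsilon w_-$, by monotonicity for $w\ge0$ and by Lemma D.1(iii) for $w<0$. Lemma D.1(iv) then gives the first inequality with $b=8/\pi$.

For the second, note that on $[0,1)$ the distribution function of $Q_{-1}$ is at least $1+\epsilon\pi$ times that of $Q_0$. The map $F\mapsto1-g(1-F)$ is convex and nondecreasing, and it vanishes at $0$. So (1) gives $1-\rho(Q_{-1})\ge(1+\epsilon\pi)(1-r)$, and hence $\rho(Q_{-1})\le r-2\Delta=m-\Delta$.

Finally, put $z=K\Lambda/T$, $\bar p=c_2u_z$ and $\Delta=c_2\psi(u_z)$. Then $\psi(\bar p)\ge\Delta$ and $T\bar p\kappa\le128c_2^3K\Lambda/\pi$. Lemma 3.5 applies once $c_2$ is small enough in terms of $\rho$. ∎

### A.3 Proof of Theorem 3.4

For $\Delta\le\frac1{64}$, let $m=\frac58-\Delta$, $P=\mathrm{Ber}(\alpha m)$, $\tilde Q=Q_0$ and
$$Q_w=\tfrac\alpha4(1-16\Delta w)\delta_0+(1-\tfrac\alpha2)\delta_{1/2}+\tfrac\alpha4(1+16\Delta w)\delta_1 .$$
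Then $\rho(P)=m$ and $\rho(Q_w)=\frac58+2\Delta w$. By (1), CVaR is concave in the law, which gives (G2) with $b=1$. Condition (G3) holds with $\kappa=128\alpha\Delta^2$, and (G4) holds with $\epsilon=16\Delta$.

Let $\bar p=3\alpha\Delta$. The law $(1-\bar p)P+\bar pQ_0$ puts mass at most $\alpha$ above zero, so its CVaR is its mean divided by $\alpha$. This equals $m+3\Delta(\frac12-\alpha m)\ge m+\Delta/2$. At $p=0$ and $p=1$ the risks are $m$ and $m+\Delta$. Concavity now gives (G1) with $\eta=\frac12$.

Apply Lemma 3.5 with $\Delta=\frac1{64}\min\{1,(K\Lambda/(\alpha^2T))^{1/3}\}$. ∎

### A.4 Proof of Theorem 4.1

Fix a round. Let $r_a$ be the true expectile of action $a$, and define
$$M_a(v)=(1-\theta)\mathbb E_a(Y-v)_+-\theta\,\mathbb E_a(v-Y)_+ .$$
This function vanishes at $r_a$ and has slope in $[-1,-\theta]$.

For an expectile oracle, let $\mathcal E_a$ be the expected excess loss of $\hat r_a$. The expected loss has derivative $-2M_a$, so
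$$\mathcal E_a\ge\max\{\theta(\hat r_a-r_a)^2,\ M_a(\hat r_a)^2\}. \tag{3}$$
For a distribution oracle, let $\mathcal E_a$ be four times the expected excess log loss. Then (3) follows from Lemma D.1(ii) and Pinsker's inequality. In both cases, (2) bounds the expected sum over rounds of $\bar{\mathcal E}=\sum_ap(a)\mathcal E_a$ by $4R$.

Write $\hat g_a=\hat r_a-\hat r_{\hat a}$, so that $\sum_ap(a)\hat g_a\le K/\gamma$. The expectile $e$ of the mixture is the root of $\sum_ap(a)M_a$, and $M_a(\hat r_{\hat a})\le M_a(\hat r_a)+\hat g_a$. Therefore
$$e-\hat r_{\hat a}\le\frac1\theta\Big(\sum_ap(a)M_a(\hat r_{\hat a})\Big)_+\le\frac1\theta\Big(\sqrt{\bar{\mathcal E}}+\frac K\gamma\Big).$$
For every action $a$ we have $1/p(a)\le K+\gamma\hat g_a$, so
$$\hat r_{\hat a}-r_a\le\frac\gamma4p(a)(\hat r_a-r_a)^2+\frac1{\gamma p(a)}-\hat g_a\le\frac{\gamma\bar{\mathcal E}}{4\theta}+\frac K\gamma .$$
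Summing over rounds gives $\theta\,\mathbf{Reg}_{\mathsf{Mix}}\le2\sqrt{TR}+2KT/\gamma+\gamma R$. Take $\gamma=\sqrt{KT/R}$. ∎

### A.5 Proof of Theorem 4.2

Let $u$ be the exploration probability and $r_a$ the true risks. By Lemma D.1(i), the mixture has risk at most $r_{\hat a}+\psi(u)$. Moreover,
$$\big(r_{\hat a}-\min_a r_a\big)^2\le2\sum_a(\hat r_a-r_a)^2\le\frac{2K}u\sum_ap(a)(\hat r_a-r_a)^2 .$$
By Lemma D.1(ii) and (2), the last sum has expected total at most $4LR$ over all rounds. Thus
$$\mathbf{Reg}_{\mathsf{Mix}}\le T\psi(u)+\sqrt{8LKTR/u}.$$
Take $u=u_{KR/T}$, or $u=(\alpha KR/T)^{1/3}$ for CVaR. If $KR>T$, respectively $\alpha KR>T$, the claimed bound exceeds $T$ and is trivial. ∎

### A.6 Proof of Theorem 4.3

Let $c_0=1/3200$, $n=\lfloor T/(R/c_0+1)\rfloor$ and $\xi=4\sqrt{L/n}$. We may assume $n\ge1$ and $k\le T$, since otherwise the bound is trivial. Note that $\xi^2T=O(LR)$. A *candidate* is a number in $[\frac14,\frac34]$ in case (a), and a law on the $k$ points in case (b).

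**Duels.** Suppose the risks of two candidates $v,v'$ differ by $\delta\ge\xi$. We claim that every deterministic forecaster has regret at least $2c_0$ against one of them on some sequence of at most $n$ labels.

In case (a), draw labels from one of the two Bernoulli laws with expectiles $v$ and $v'$. The first has odds $\frac{\theta v}{(1-\theta)(1-v)}\le6\theta$, and likewise for the second. Their log-odds differ by at most $16\delta/3$, so their KL divergence is at most $100\theta\delta^2$. Before each of the first $\lceil1/(200\theta\delta^2)\rceil\le n$ predictions, the two laws of the past labels are within total variation $\frac12$. By (3), each such prediction has excess loss at least $\theta\delta^2/8$ on average over the two laws. The total is at least $2c_0$.

In case (b), Lemma D.1(ii) gives $D_{\mathsf H}^2(v,v')\ge4/n$. Hence $\max(v^{\otimes n},v'^{\otimes n})$ has total mass at least $2-e^{-2}$, while the forecaster's joint law has mass $1$. Some sequence therefore gives regret at least $\log(2-e^{-2})\ge2c_0$.

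This game has finite length. By backward induction, one adaptive labelling strategy wins against all forecasters, so $n$ calls find a winning sequence.

**A grid.** Choose a set $G$ of $T^{O(k)}$ candidates such that every candidate $v$ has some $[v]\in G$ with risk within $\xi$ of its own and
$$\ell(v,y)\le\ell([v],y)+c_0/n\quad\text{for all } y .$$
In case (a), use spacing $c_0/(2n)$. In case (b), round masses down to multiples of $1/\lceil2kn/c_0\rceil$ and renormalize. Then $\mathrm{KL}([v]\|v)\le c_0/n$, and Lemma D.1(ii) bounds the change in risk.

Given a sequence $S$ and a pair $(x,a)$, repeatedly hold a duel between two surviving grid points whose risks differ by at least $\xi$. Each duel restarts the oracle from $S$ and labels only $(x,a)$. Delete one of the two points against which the oracle has regret at least $2c_0$, and store the examples as its *certificate*. At the end, report the risk of a survivor.

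If $[f^*(x,a)]$ survives, the report is within $2\xi$ of the true risk. Otherwise, appending its certificate to $S$ raises the oracle's regret against $f^*$ by at least $c_0$.

**Experts.** An expert is a list of at most $R/c_0$ corrections $(t,a,v)$ with $v\in G$, at most one for each $(t,a)$. It starts with $S$ empty and processes the pairs $(x_t,a)$ in order, reporting as above. At a correction it instead reports the risk of $v$ and appends the certificate of $v$, if there is one. All sequences involved have length at most $T$.

Consider correcting to $[f^*(x_t,a)]$ exactly when that point is deleted. By (2), this happens at most $R/c_0$ times. So on every context sequence, some expert is $2\xi$-accurate throughout. There are $N=(KT)^{O(kR)}$ experts, and simulating all of them takes $(KT)^{O(kR)}$ calls.

**Choosing actions.** Let $r^i_t(a)$ be the report of expert $i$, and let $\hat r_t(a)$ be the risk the oracle predicts from the real data. For $\gamma\ge1$, put
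$$g^i_t(a)=r^i_t(a)-\min_{a'}r^i_t(a'),\qquad d^i_t(a)=r^i_t(a)-\hat r_t(a),\qquad U^i_t=g^i_t-\gamma (d^i_t)^2 .$$
Play the action $a_t$ that minimizes $\Phi_t=\sum_i\exp\big(\frac1{2\gamma}\sum_{s\le t}U^i_s(a_s)\big)$.

The SquareCB distribution with parameter $2\gamma$ satisfies $\mathbb E_a[g-\frac\gamma2d^2]\le K/\gamma$ for every vector of reports (Foster and Rakhlin, 2020, proof of Theorem 1). Use $e^x\le1+x+x^2$ for $x\le1$, and $U^2\le1+\gamma^2d^2$. Under that distribution,
$$\mathbb E_a\,e^{U/(2\gamma)}\le1+\frac{\mathbb E_a[g-\frac\gamma2d^2]}{2\gamma}+\frac1{4\gamma^2}\le e^{K/\gamma^2}.$$
The minimizing action does at least as well, so $\Phi_T\le Ne^{KT/\gamma^2}$ on every path.

Apply this to the accurate expert. By (3) or Lemma D.1(ii), the oracle's expected total squared error on the played actions is at most $4LR$. Hence
$$\mathbf{Reg}_{\mathsf{CB}}\le4\xi T+\gamma\,(8\xi^2T+8LR+2\log N)+2KT/\gamma .$$
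Now optimize $\gamma$. If the optimum is below $1$, the claim is trivial. Finally, the two regrets coincide because each $p_t$ is a point mass. ∎

## B Proof of hard instance lemma

Let the context be the history, $x_t=(a_1,y_1,\dots,a_{t-1},y_{t-1})$. The gadget has finite support, so there are finitely many contexts. Call a pair $(x,a)$ a *cell*. Let $f_0(x,1)$ be the target of $P$, and let $f_0(x,a)=v_0$ for $a\ne1$.

**The idle oracle.** On action $1$ this oracle predicts $f_0$. On every other cell it runs a separate copy of the forecaster of Lemma C.1. A sequence touches at most $H$ cells, so its regret against $f_0$ is at most $6$.

Run the reduction with the idle oracle, and let $\omega$ be its internal randomness. For a context $x$, condition $\omega$ on the event that the reduction plays the actions in $x$ when fed the losses in $x$. Let $p^0(\cdot|x)$ be the resulting law of the next action, defined arbitrarily if the event is null. Whatever loss laws are assigned to the cells, $p^0(\cdot|x_t)$ is the conditional law of $a_t$, because the likelihoods of the losses cancel in Bayes' rule.

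Call $x$ *quiet* if $1-p^0(1|x)<\bar p$. For quiet $x$, let $a(x)\ne1$ be a least likely action among $2,\dots,K$. Then $p^0(a(x)|x)\le\bar p/(K-1)$.

**Three experiments.** Draw independent fair bits $\tau_1,\dots,\tau_T$, and an independent fair sign $\sigma_x$ for each context. A context of round $t$ is *marked* if it is quiet and $\tau_t=1$. Let $f^*$ equal $f_0$, except that $f^*(x,a(x))=v_{\sigma_x}$ for marked $x$.

- **Experiment 0.** Action $1$ has law $P$. The other actions have law $\tilde Q$ if $\tau_t=0$ and $Q_0$ if $\tau_t=1$. The oracle is idle.
- **Experiment 1.** This is the same, except that $a(x)$ has law $Q_{\sigma_x}$ at marked $x$.
- **Experiment 2.** The losses are as in Experiment 1. On any input sequence, the oracle is idle until its regret against $f^*$ first exceeds $R-3$. It then starts exponential weights on $\{f_0,f^*\}$.

For fixed $(\tau,\sigma)$, Experiment 0 is an instance with class $\{f_0\}$, and Experiment 2 is an instance with class $\{f_0,f^*\}$. To check the latter, note that the overshoot at the switch is at most $1$. Both losses are $\frac12$-exp-concave, so exponential weights adds at most $2\log2$.

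Let $n_q$ be the expected number of quiet rounds in Experiment 0. There, every round has nonnegative regret by (G1) and (G2). A non-quiet round with $\tau_t=0$ has regret at least $\eta\Delta$, and $\tau_t$ is independent of $x_t$. If $n_q\le T/2$, the regret is at least $\eta\Delta T/4$ for some $\tau$, and we are done. So assume $n_q>T/2$.

**Alarms are rare.** Let $E$ be the event that some call contains a prefix on which the idle oracle's regret against $f^*$ exceeds $R-3$. Experiments 1 and 2 can be coupled to agree outside $E$.

Fix $\tau$ and a sequence of examples. The idle oracle's regret against $f^*$ is a sum over at most $H$ cells, and distinct perturbed cells have independent signs. By Lemma C.1,
$$\mathbb E_\sigma\, e^{\lambda\cdot\mathrm{regret}}\le e^{6\lambda},\qquad\lambda=4\Lambda/R .$$
In Experiment 0, the calls and $\tau$ are jointly independent of $\sigma$. Markov's inequality and a union bound over calls and prefixes give
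$$\Pr\nolimits_0(E)\le e^\Lambda He^{-\lambda(R-9)}\le e^{-\Lambda}.$$

By the chain rule and (G3), the KL divergence of Experiment 1 from Experiment 0, on the variables $(\tau,\sigma,\omega,y_1,\dots,y_T)$, is at most $T\bar p\kappa/(K-1)\le\Lambda/(64b)$. Data processing then gives
$$\Pr\nolimits_1(E)\le\frac{\Lambda/(64b)+\log2}{\Lambda}\le\frac1{32b}.$$

**Regret in Experiment 2.** Define
$$Z=\sum_t\mathbf 1\{x_t\text{ marked},\ \sigma_{x_t}=-1\}\,\big(1-b\,\mathbf 1\{a_t=a(x_t)\}\big).$$
Suppose that at a marked $x$ the reduction puts weight $p$ on actions $2,\dots,K$, of which $s$ is on $a(x)$. The loss law is then $(1-p)P+pQ_{\sigma_xs/p}$. By (G2), the regret of the round is at least $\Delta(1-bs)$ if $\sigma_x=-1$. All other rounds have nonnegative regret. So the regret averaged over $(\tau,\sigma)$ is at least $\Delta\,\mathbb E_2Z$.

In Experiment 1, no context repeats and the oracle ignores the signs. Hence $\sigma_{x_t}$ is independent of $(\tau,x_t,a_t)$. Since $\frac12(Q_1+Q_{-1})=Q_0$, the history and $\tau$ have the same joint law as in Experiment 0. Therefore
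$$\mathbb E_1Z\ge\tfrac14n_q(1-b\bar p)\ge T/16 .$$
The range of $Z$ has length at most $bT$, so $\mathbb E_2Z\ge T/16-bT\Pr_1(E)\ge T/32$. Some fixed $(\tau,\sigma)$ attains the average regret. ∎

For Remark 3.2, let the list consist of copies of $f_0$, and in Experiment 2 replace a uniformly random entry by $f^*$. Include an evaluation of that entry in $E$. The bound $\Pr_0(E)\le e^{-2\Lambda+9\lambda}+e^{\Lambda-R}\le e^{-\Lambda}$ still holds, and the rest is unchanged.

## C Proof of idle forecaster lemma

**Lemma C.1.** *Let $(v_w)$ be as in (G4), and let $\lambda=1/(7000\log H)$. There is a deterministic forecaster whose regrets $\mathrm{reg}(w)$ against the constant predictions $v_w$ satisfy*
$$\mathrm{reg}(0)\le\frac6H,\qquad\frac{e^{\lambda\,\mathrm{reg}(1)}+e^{\lambda\,\mathrm{reg}(-1)}}2\le e^{6\lambda/H}$$
*on every sequence of at most $H$ labels. One label changes each regret by at most $1$.*

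**Proof.** Write $\ell_y(w)=\ell(v_w,y)$. Under log loss we skip labels outside the support of $v_0$, as they contribute no regret. Let $o_y$ be the oscillation of $\ell_y$ on $[-1,1]$, and put
$$d_y=\tfrac12(\ell_y(-1)-\ell_y(1)),\qquad c_y=\tfrac12(\ell_y(1)+\ell_y(-1))-\ell_y(0).$$

**Properties of the loss.** We first check that
$$e^{-\ell_y/2}\text{ is concave},\qquad o_y\le4\epsilon,\qquad\epsilon|d_y|\le2c_y. \tag{4}$$

For log loss, $e^{-\ell_y/2}$ is the square root of an affine function. If $\chi(y)=0$, the loss is constant. Otherwise $|d_y|=o_y/2=\operatorname{artanh}\epsilon$ and $c_y=-\frac12\log(1-\epsilon^2)$, and comparing power series gives (4).

The expectile loss is continuously differentiable in $v$, with $(\partial_v\ell)^2\le2\partial_v^2\ell$ almost everywhere and $|\partial_v\ell|\le2$. This gives the first two claims. With $s=y-v_0$, the loss is a nonnegative combination of $(s-\epsilon w)^2$ and $(s-\epsilon w)_+^2$, so it suffices to check the third claim for each. The first has $d=2s\epsilon$ and $c=\epsilon^2$. The second equals the first or zero, unless $|s|<\epsilon$. In that case $d=(s+\epsilon)^2/2$ and $c=d-s_+^2\ge d/2$.

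Convexity gives $o_y\le2(|d_y|+c_y)$. With (4), this yields $o_y^2\le8\epsilon(|d_y|+c_y)\le18c_y$.

**The forecaster.** Keep a set of bettors, each with a position $w_i$, a rate $\beta_i$ and a wealth $W_i$.

- One bettor has position $0$, rate $H^{-2}$ and initial wealth $1-H^{-3}$.
- For each position $\pm1$, there is a bettor with rate $\frac12$, and one with rate $1/(16\epsilon j)$ for each $j=1,\dots,H$.

The last $2H+2$ bettors share initial wealth $H^{-3}$ equally. Each starts with at least $e^{-J}$, where $J=6\log H$.

Predict $v_{\hat w}$, where $\hat w=\sum_iW_i\beta_iw_i/\sum_iW_i\beta_i$. On label $y$, put
$$r_i=\ell_y(\hat w)-\ell_y(w_i),\qquad z_i=2(e^{r_i/2}-1),$$
and multiply $W_i$ by $1+\beta_iz_i$. Since $|r_i|\le o_y\le1$, we have $r_i\le z_i$, $|z_i|\le2o_y\le8\epsilon$ and $z_i^2\le72c_y$.

At rate $\frac12$ the multiplier is $e^{r_i/2}$. For the other bettors, $|\beta_iz_i|\le\frac12$. Wealths therefore stay positive. Concavity in (4) gives $\sum_iW_i\beta_iz_i\le0$, so the total wealth never exceeds $1$. The bettors of rate $\frac12$ then show that $\mathrm{reg}(\pm1)\le2J$. For the others, the inequality $\log(1+x)\ge x-x^2$ on $[-\frac12,\frac12]$ gives
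$$\mathrm{reg}(w_i)\le\frac{\log(1/W_i^{\mathrm{init}})}{\beta_i}+\beta_i\sum z_i^2, \tag{5}$$
where the sum runs over the labels. At position $0$, this is at most $2/H+4/H$, which proves the first claim.

**The exponential moment.** Let $D=\sum d_y$ and $A=\sum c_y$. Then $\mathrm{reg}(\pm1)=\mathrm{reg}(0)\pm D-A$. So the second claim is equivalent to
$$\mathrm{reg}(0)+\Psi\le6/H,\qquad\Psi\doteq\lambda^{-1}\log\cosh(\lambda D)-A .$$
If $\Psi\le0$, this follows from the first claim.

Suppose $\Psi>0$. Then $\epsilon|D|/2\le A<\lambda D^2/2$, so $|D|>\epsilon/\lambda\ge64J\epsilon$. Also $|D|\le2\epsilon H$. Hence $j=\lfloor|D|/(64J\epsilon)\rfloor$ lies in $\{1,\dots,H\}$, and its rate lies in $[4J/|D|,\,8J/|D|]$. Since $\lambda\le1/(1152J)$, inequality (5) gives
$$\mathrm{reg}(\pm1)\le\frac{|D|}4+\frac{8J}{|D|}\cdot72\cdot\frac{\lambda D^2}2\le\frac{|D|}2 .$$
We also have $\mathrm{reg}(\pm1)\le2J\le1/(2\lambda)$. Finally, $x-\log\cosh x\ge\frac12\min(x,1)$ for $x\ge0$. Therefore
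$$\mathrm{reg}(0)+\Psi=\mathrm{reg}(\operatorname{sign}D)-\big(|D|-\lambda^{-1}\log\cosh(\lambda D)\big)\le0 .\qquad∎$$

## D Proof of risk measure lemmas

Let $D_{\mathsf H}^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is at most $\mathrm{KL}(P\|P')$. Let $Y^s$ equal $Y$ with probability $s$ and $0$ otherwise.

**Lemma D.1.** *Let $P,P'$ be laws on $[0,1]$, and let $s\in(0,1]$.*

*(i) $\psi(su)\ge s\psi(u)$ and $|\rho(P)-\rho(P')|\le\psi(\mathrm{TV}(P,P'))$. In particular, $\psi$ is continuous if it is continuous at $0$.*

*(ii) If $\rho$ is $L$-regular, then $|\rho(P)-\rho(P')|\le2\sqrt L\,D_{\mathsf H}(P,P')$.*

*(iii) If $P'\ge(1-s)P$ as measures, then $\rho(P')\ge\rho(P)-s$.*

*(iv) For bounded $Y$, both $\rho_g(Y^s)/s$ and $\rho(Y^s)/s$ are nonincreasing in $s$. In particular, $\rho((1-s)\delta_m+sP)-m\ge s(\rho(P)-m)$.*

**Proof.** Each claim follows by applying a property of $g$ inside (1) and taking the supremum.

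For (i) and (iii), concavity gives $g(su)\ge sg(u)$ and $|g(u)-g(u')|\le g(|u-u'|)$.

For (ii), we have $g'(u)\le g(u)/u\le\sqrt{L/u}$, so $|g(u)-g(u')|\le2\sqrt L\,|\sqrt u-\sqrt{u'}|$. Moreover, $|\sqrt{P(E)}-\sqrt{P'(E)}|\le D_{\mathsf H}(P,P')$ for every event $E$.

For (iv), the ratio $g(su)/s$ is nonincreasing in $s$, and $(1-g(1-su))/s$ is nondecreasing. ∎

**Lemma D.2.** *If $\psi$ is continuous and $\rho$ is not an expectile, then some finitely supported $Y$ and some $s_0\in(0,1)$ satisfy $\rho(Y)=0<\rho(Y^{s_0})$.*

**Proof.** Suppose not. Let $\mathcal Z$ be the set of nonzero finitely supported $Y$ with $\rho(Y)=0$. Each such $Y$ has $\mathbb EY\le0$, so the ratio $\nu(Y)=\mathbb EY_+/\mathbb EY_-$ lies in $[0,1]$. It is positive for $Y=\mathrm{Ber}(u)-\psi(u)$ with $u$ small.

Take any $Y\in\mathcal Z$ with $\nu(Y)>0$, and any $g\in\mathcal G$. By assumption, $\rho_g(Y^s)/s\le0$ for all $s$. Letting $s\downarrow0$, monotone convergence gives $g'(0)\,\mathbb EY_+\le g'(1)\,\mathbb EY_-$. Thus $g'(0)$ is finite and $g'(1)\ge\nu(Y)g'(0)$.

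For any $X\in\mathcal Z$, Lemma D.1(iv) now gives
$$\rho_g(X)\le g'(0)\,\mathbb EX_+-g'(1)\,\mathbb EX_-\le g'(0)\big(\mathbb EX_+-\nu(Y)\,\mathbb EX_-\big).$$
Since $g'(0)\ge1$, the inequality $\nu(X)<\nu(Y)$ would force $\rho(X)<0$. Hence $\nu(X)\ge\nu(Y)>0$. Exchanging $X$ and $Y$ shows that $\nu$ is constant on $\mathcal Z$.

Every finitely supported $X$ therefore satisfies $\mathbb E(X-\rho(X))_+=\nu\,\mathbb E(\rho(X)-X)_+$. This is the expectile equation with $\theta=\nu/(1+\nu)$. It extends to all bounded $X$ by uniform approximation, which contradicts the hypothesis. ∎
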